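# Condition-Number Thresholds for Tuning High-Dimensional Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Patil, Wei, Rinaldo and Tibshirani (2021) proved that cross-validation tunes ridge regression optimally when the feature covariance has bounded condition number. We determine how far this assumption can be relaxed. Consider Gaussian features and noise, an aspect ratio $p/n$ in a compact subset of $(1,\infty)$, an unrestricted signal-to-noise ratio, and condition number at most $K$. For $K$ and $n$ above constants, we construct problems on which every tuning rule, even one that knows the covariance and the noise level, has relative regret at least of order $\min\{K^{1/4}/\sqrt n,1\}$ with constant probability over nonnegative penalties. If negative penalties are allowed, with the oracle kept at a fixed relative margin from the spectral edge, the bound becomes $\min\{K^{1/3}/\sqrt n,1\}$. Generalized and leave-one-out cross-validation attain both rates whenever they tend to zero. Asymptotically optimal tuning is therefore possible exactly when $K=o(n^2)$ in the first case, and exactly when $K=o(n^{3/2})$ in the second.

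## 1 INTRODUCTION

The best penalty for ridge regression depends on the unknown signal and must be chosen from data. With more features than observations it can be zero or negative (Kobak et al., 2020; Wu and Xu, 2020). Patil et al. (2021) showed that generalized cross-validation (GCV) and leave-one-out cross-validation (LOOCV) accommodate all these cases. Both converge to the prediction error uniformly over intervals that include negative penalties.

Their theorem requires the eigenvalues of the feature covariance to stay bounded away from zero and infinity. They suggest that some fraction of the eigenvalues could be allowed to diverge or vanish. They also ask whether cross-validation converges slowly on certain problems, for instance when the best penalty is near zero. We address both points for overparametrized Gaussian models with condition number at most $K$.

**1. A lower bound for all rules.** No rule has worst-case relative regret of smaller order than $\min\{K^{1/4}/\sqrt n,1\}$ over nonnegative penalties. Over a range that includes negative penalties, the bound is $\min\{K^{1/3}/\sqrt n,1\}$.

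**2. Matching guarantees.** GCV and LOOCV attain these rates, without logarithmic factors, as long as the rates tend to zero.

**3. Two thresholds.** Optimal tuning survives exactly up to $K=o(n^2)$ for nonnegative penalties and $K=o(n^{3/2})$ for signed ones. Between the two thresholds, cross-validation matches the best nonnegative penalty, while no method can be guaranteed to match the best signed one.

The exponents come from a covariance with $n$ eigenvalues equal to $K$ and the rest equal to $1$. At effective regularization $1\ll\kappa\ll K$, ridge regression leaves about $m=2n\kappa/K-(p-n)/\kappa^2$ residual degrees of freedom. Nonnegative penalties force $\kappa\gtrsim K^{1/2}$, whereas negative penalties reach $\kappa\asymp K^{1/3}$. At an optimal penalty, $m$ can thus be of order $nK^{-1/2}$ or $nK^{-2/3}$, respectively. The rates above are $m^{-1/2}$.

## 2 RELATED WORK

**Ridge Error Analysis.** The deterministic risk formula used below is known (Dobriban and Wager, 2018; Wu and Xu, 2020; Hastie et al., 2022). Patil et al. (2024) identify its natural range of negative penalties. Cheng and Montanari (2024) give dimension-free error bounds, and Cheng (2026) extends these to spectral filters, including negative ridge. Mel and Ganguli (2021) describe the additional interpolation peaks caused by separated eigenvalue scales. Our example sits at such a peak.

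**Ridge Cross-Validation.** Ratio optimality of GCV for fixed designs goes back to Li (1986). For random designs, Bellec (2020) estimates the error at a fixed convex penalty to order $n^{-1/2}$, and shows that this order is sharp for that estimator in least squares. Han and Xu (2023) analyze tuning under bounded spectral parameters. Stark and Dörnemann (2026) give quantitative GCV bounds on compact positive intervals, and Shinkyu (2026) allows slight misspecification.

The closest upper bound is that of Misiakiewicz and Saeed (2024). It is uniform and multiplicative and covers non-Gaussian features, but carries logarithmic factors and inverse powers of a spectral tail sum.

**This Work.** Those results analyze particular procedures. To our knowledge, none gives a conditioning threshold beyond which all procedures fail, or separates signed from nonnegative tuning.

We borrow several ideas. Selection is known to be slow when two distinct candidates are nearly tied (Juditsky et al., 2008; Mendelson, 2008), and ridge tuning criteria can have several minima (Stephenson et al., 2021). The proofs also use column-deletion identities (Bai and Silverstein, 2010) and a planted measure in the spirit of Achlioptas and Coja-Oghlan (2008).

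## 3 PROBLEM SETUP

**Ridge Regression and Prediction Error.** We observe $X\in\mathbb R^{n\times p}$ and $y=X\beta_0+\varepsilon$, where $p>n$. The features have covariance $\Sigma$ and the noise has variance $\sigma^2$. We write the usual penalty $\lambda$ as $t=n\lambda$, and set
$$G=XX^T,\quad R(t)=(G+t)^{-1},\quad a(t)=R(t)y,\quad \tau_k(t)=\operatorname{tr}R(t)^k .$$
A pseudoinverse is used at singular points, and $s_{\min}$ is the least eigenvalue of $G$. The ridge estimate is $\widehat\beta_t=X^Ta(t)$, with prediction error
$$\operatorname{err}(t)=\sigma^2+\|\Sigma^{1/2}(\widehat\beta_t-\beta_0)\|^2 .$$

**LOOCV and GCV.** For $t>-s_{\min}$, including $t=0$, the shortcut formulas read
$$\operatorname{loo}(t)=\frac1n\sum_{i=1}^n\frac{a_i^2}{R_{ii}^2},\qquad \operatorname{gcv}(t)=\frac{n\|a\|^2}{\tau_1^2}.$$
Values at $t=\infty$ are defined by continuity.

**Range of Penalties.** Let $r_1,\dots,r_p$ be the eigenvalues of $\Sigma$, and let $\theta_j$ be the coordinates of $\Sigma^{1/2}\beta_0$ in its eigenbasis. For $\kappa>0$, put $q_j=r_j/(r_j+\kappa)$ and
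$$t(\kappa)=\kappa\Big(n-\sum_j q_j\Big),\qquad m=n-\sum_jq_j^2,\qquad w=\sum_jq_j^2(1-q_j),$$
$$B=\sigma^2+\sum_j\theta_j^2(1-q_j)^2,\qquad \rho=nB/m .$$
Here $\rho$ is the deterministic approximation to the prediction error at $t(\kappa)$. Differentiation gives
$$t'=m,\qquad \kappa m'=2w,\qquad -2\le \kappa w'/w\le1,\qquad 0\le\kappa B'/B<2. \tag{1}$$

The function $m$ has a single zero $\kappa_e$, and $t_e=t(\kappa_e)=\min_\kappa t(\kappa)$ corresponds to the spectral edge. We denote by $\kappa(t)$ the inverse of $t(\cdot)$ on $(\kappa_e,\infty)$.

Fix $A\ge1$. By (1), $w/m$ decreases wherever it exceeds $1/2$. Hence $\{\kappa>\kappa_e:w\le Am\}$ is a half-line $[\kappa_A,\infty)$. We study the two ranges
$$\Lambda_+=[0,\infty],\qquad \Lambda_-=[t(\kappa_A),\infty].$$
At $t=0$ we have $m=\sum_jq_j(1-q_j)>w$, so $\Lambda_-$ includes negative penalties. By (1), $\rho$ decreases on $(\kappa_e,\kappa_A]$. Thus $\Lambda_-$ contains every minimizer of $\rho$, whatever the signal.

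Moreover, $t(\kappa_A)-t_e\le\operatorname{tr}\Sigma/A$ and $t_e/n\le-(\sqrt{p/n}-1)^2\min_jr_j$. Under the assumptions of Patil et al. (2021), each of their compact intervals is therefore eventually contained in $\Lambda_-/n$ if $A$ is large enough.

**Goal of This Paper.** A *rule* is a possibly randomized function $\widehat t$ of $(X,y)$. A rule for $\Lambda_+$ takes values in $\Lambda_+$. A rule for $\Lambda_-$ may take any value in $\Lambda_-\cup(-s_{\min},\infty]$. We seek the best possible order of the relative regret
$$\operatorname{Reg}_\pm(\widehat t)=\frac{\operatorname{err}(\widehat t)}{\inf_{t\in\Lambda_\pm}\operatorname{err}(t)}-1 .$$

## 4 MAIN RESULTS

### 4.1 Assumptions

**Assumption 1** (Distribution)**.** The rows of $X$ are i.i.d. $N(0,\Sigma)$, and $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$, with $\sigma>0$.

**Assumption 2** (Aspect ratio)**.** For fixed constants, $1<\gamma_1\le p/n\le\gamma_2$.

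**Assumption 3** (Conditioning)**.** The matrix $\Sigma$ is positive definite with condition number at most $K$.

The signal is unrestricted, and $K$ may depend on $n$. All constants depend only on $\gamma_1,\gamma_2,A$. Define
$$\delta_+=K^{1/4}/\sqrt n,\qquad \delta_-=K^{1/3}/\sqrt n .$$

### 4.2 Arbitrary Rules Versus the Oracle

**Theorem 4.1** (Lower bound)**.** *There are constants $c>0$, $K_0$ and $n_0$ with the following property. Let $n\ge n_0$ and $K\ge K_0$, let Assumption 2 hold, and fix a sign. There is a covariance $\Sigma\succeq I$ satisfying Assumption 3 such that, under Assumption 1 with $\sigma=1$, every rule for $\Lambda_\pm$ satisfies*
$$\sup_{\|\beta_0\|\le1}\ \mathbb P\Big(\operatorname{Reg}_\pm(\widehat t)\ge c\min\{\delta_\pm,1\}\Big)\ge c .$$

The rule may depend on $\Sigma$ and $\sigma$. These examples meet every assumption of Patil et al. (2021) except the upper bound on the eigenvalues. That assumption therefore cannot simply be deleted, whatever method replaces cross-validation.

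### 4.3 GCV and LOOCV Versus Prediction Error

**Theorem 4.2** (Matching upper bound)**.** *Under Assumptions 1 to 3, fix a sign and $0<\xi\le1$. With probability at least $1-C\delta_\pm^2/\xi^2$,*
$$\sup_{t\in\Lambda_\pm}\left|\frac{\operatorname{gcv}(t)}{\operatorname{err}(t)}-1\right|\le\xi,\qquad \sup_{t\in\Lambda_\pm}\left|\frac{\operatorname{loo}(t)}{\operatorname{err}(t)}-1\right|\le\xi,$$
*and every minimizer of either criterion over $\Lambda_\pm$ has regret at most $\xi$. The bound on $\operatorname{Reg}_-$ also holds for minimizers over the data-driven interval $[\widehat t_0,\infty]$, where*
$$\widehat t_0=\sup\{t>-s_{\min}:\tau_1\tau_3\ge(A+2)\tau_2^2\}$$
*and $\widehat t_0=0$ if this set is empty.*

The two theorems together give the thresholds.

**Corollary 4.3** (Thresholds)**.** *Let $K=K_n$. Rules whose regret has positive part tending to zero in probability, uniformly over the models in Assumptions 1 to 3, exist*

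- *for $\Lambda_+$ if and only if $K_n=o(n^2)$;*
- *for $\Lambda_-$ if and only if $K_n=o(n^{3/2})$.*

*When such rules exist, GCV and LOOCV provide them.*

## 5 PROOFS

Regret is unchanged if $\Sigma$ and the penalties are multiplied by $s$ and $\beta_0$ is divided by $\sqrt s$. We may therefore take $\Sigma$ diagonal with $1\le r_j\le K$. We drop the sign from $\Lambda$ and $\delta$ when both cases are meant.

Treat the noise as an additional feature, with $r_{p+1}=0$ and $\theta_{p+1}=\sigma$. Let $D=\operatorname{diag}(r_j)$, and let $Z=[X\Sigma^{-1/2},\varepsilon/\sigma]$, a standard Gaussian matrix with columns $z_j$. Then
$$G=ZDZ^T,\qquad y=Z\theta,\qquad \operatorname{err}(t)=\|h(t)\|^2,\qquad h(t)=\theta-DZ^Ta(t).$$

### 5.1 Approximating the Error Curve

The first lemma is the source of the two exponents.

**Lemma 5.1** (Residual degrees of freedom)**.** *Throughout $\Lambda$ we have $1/m\le C\delta^2$. Moreover, $\sum_i1/m(\kappa_i)\le C\delta^2$ for any geometric sequence of fixed ratio with $t(\kappa_i)\in\Lambda$ and $\kappa_e<\kappa_i\le CK$.*

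*Proof.* We have $\sum_jq_j^2<n$ and $q_j\ge1/(1+\kappa)$, so $\kappa\ge\sqrt{\gamma_1}-1$. Since $1-q_j\ge\kappa/(K+\kappa)$, we also have $m+w\ge n\kappa/(K+\kappa)$.

Let $\vartheta^2=2/(1+\gamma_1)<1$. At least $p-n/\vartheta^2\ge cn$ indices have $q_j\le\vartheta$. Thus $w\ge cn/(1+\kappa)^2$ and $\sum_jq_j(1-q_j)\ge cn/(1+\kappa)$. Now use $w\le Am$ and the identity $m=t/\kappa+\sum_jq_j(1-q_j)$ to get
$$\frac nm\le C\min\{1+K/\kappa,\ \kappa^2\}\ \text{ on }\Lambda_-,\qquad \frac nm\le C\min\{1+K/\kappa,\ \kappa\}\ \text{ on }\Lambda_+ .$$
Splitting at $\kappa=K^{1/3}$ and $\kappa=K^{1/2}$, respectively, gives both claims. ∎

The lower bound must reach problems where $m$ is a large constant while $n\to\infty$. We therefore need approximations whose errors depend on $m$ alone. The next two lemmas are proved in Sections 5.4 and 5.5.

**Lemma 5.2** (Resolvent traces)**.** *There is a constant $\eta_0>0$ with the following property. Let $\kappa\ge\kappa_A$, $m=m(\kappa)\ge C$, $\ell=\kappa m$ and $t_0=t(\kappa)$. With probability at least $1-Ce^{-cm^{1/4}}$:*

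1. *$G+t_0\succeq4\eta_0\ell$, and $R(t_0)$ has at least $cm$ eigenvalues above $1/(4\ell)$.*
2. *For all $|t-t_0|\le\eta_0\ell$, with the right sides evaluated at $\kappa(t)$ and relative errors at most $Cm^{-1/2}$,*
$$\tau_1\approx\frac1\kappa,\qquad\tau_2\approx\frac1{\kappa^2m},\qquad\tau_3\approx\frac{m+w}{\kappa^3m^3}. \tag{2}$$

**Lemma 5.3** (Uniform approximation)**.** *Let $0<\xi\le1$. With probability at least $1-C\delta^2/\xi^2$, the following hold throughout $\Lambda$: $G+t\succ0$; the relations (2) have relative errors at most $C\delta$; and $\operatorname{err}$, $\operatorname{gcv}$ and $\operatorname{loo}$ lie in $[(1-\xi)\rho,(1+\xi)\rho]$.*

### 5.2 Proof of Theorem 4.1

We construct a prior under which the error curve has two nearly tied minima, and show that the data cannot resolve the tie.

For a large constant $C_0$, put
$$\kappa_s=\begin{cases}C_0K^{1/2}&\text{for }\Lambda_+,\\ C_0K^{1/3}&\text{for }\Lambda_-,\end{cases}\qquad \mu=\frac{n\kappa_s}K=\frac{C_0}{\delta^2}.$$
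It suffices to obtain regret at least $1/(2\sqrt\mu)$ with constant probability when $K\ge K_0$ and $\mu\ge\mu_0$, for a large constant $\mu_0$. Indeed, if $\mu<\mu_0$, decrease $K$ until $\mu=\mu_0$. The new value still exceeds $K_0$ when $n\ge n_0$.

**Step 1: Two tied minima.** Take $\sigma=1$ and
$$\Sigma=\operatorname{diag}(KI_n,\ 100\kappa_s,\ I_{p-n-1}).$$
Let $\theta_H$ denote the first $n$ coordinates of $\theta$. For a number $u\in[10^{-6},1]$ to be chosen, use the prior
$$\theta_H\sim N(0,bI_n/n),\qquad b=uK^2/\kappa_s^2,\qquad\theta_{n+1}=100,\qquad \theta_{n+2}=\dots=\theta_p=0 .$$

Write $x=\kappa/\kappa_s$ and $\tilde x=x/(1+\kappa/K)$. Replacing $\|\theta_H\|^2$ by $b$ turns $B$ into
$$\bar B=1+\Big(\frac{100x}{100+x}\Big)^2+u\tilde x^2 .$$
For all $\kappa$, we have $m\le2n(1-q_1)=2\mu\tilde x$.

Suppose $1\le x\le10^8$. For $K_0$ large, $\kappa/K\le1/10$, so $n(1-q_1^2)\ge1.7\mu x$. For $C_0$ and $\mu_0$ large,
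$$\sum_{j>n}q_j^2\le1+\gamma_2n/\kappa_s^2\le\mu/4.$$
Hence $m\ge1.45\mu x$ and $w\le1.25\mu x$, so these points belong to $\Lambda_-$. In the nonnegative case they also belong to $\Lambda_+$, because $t/\kappa\ge0.9\mu-1-\gamma_2\mu/C_0^2>0$.

Consider $F=\mu\bar B/m$ on the part of the $x$-axis corresponding to $\Lambda$. The preceding bounds give $F(1)\le3$ and
$$F\ge\max\Big\{\frac12,\frac1{2x}\Big\}\quad(x\le100),\qquad F\ge\frac{2500+u\tilde x^2}{2\tilde x}\quad(x\ge100). \tag{3}$$
For $u=1$, the minimum over $x\ge100$ is at least $50$. For $u=10^{-6}$, it is at most $F(10^5)<1/2$. By continuity, some $u$ makes the minima over $x\le100$ and $x\ge100$ equal. Fix this $u$.

The common minimum $F_*$ lies in $[1/2,3]$. By (3), it is attained at points $x_1\in[1/6,100]$ and $x_2\in[200,10^8]$. At both points $m=\mu\bar B/F_*\asymp\mu$. With $t_i=t(\kappa_sx_i)$, we have
$$t_2-t_1\ge c\kappa_s\mu,\qquad \rho_*:=nF_*/\mu\asymp K/\kappa_s . \tag{4}$$

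**Step 2: No available penalty is much better.** We claim that, with probability at least $0.95$ under the prior and the data,
$$\operatorname{err}(t_i)\le(1+C\mu^{-1/2})\rho_*\quad(i=1,2),\qquad \operatorname{err}(t)\ge(1-C\mu^{-1/2})\rho_* \tag{5}$$
for every $t$ that a rule may choose.

For $t\in\Lambda$, apply Lemma 5.3 conditionally on $\theta$, and use $\operatorname{Var}(\|\theta_H\|^2/b)=2/n\le 2/\mu$. This settles the nonnegative case.

In the signed case, the same argument applies with any fixed $A'\ge A$ in place of $A$, since $F$ decreases up to $\kappa_A$. It remains to treat $-s_{\min}<t\le t_{A'}:=t(\kappa_{A'})$. In the rest of this step the constants do not depend on $A'$, and $\mu_0$ is chosen after $A'$.

The equation $m(\kappa_e)=0$ gives $2n\kappa_e/K\ge(p-n-1)/(1+\kappa_e)^2$. Thus $c\kappa_s\le\kappa_e\le\kappa_{A'}\le\kappa_s$. On this range $w\le C\mu$, so $m(\kappa_{A'})\le C\mu/A'$. By (2),
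$$s_{\min}+t_{A'}\le\frac{\tau_1(t_{A'})}{\tau_2(t_{A'})}\le C\kappa_s\mu/A' .$$
Consequently every $t>-s_{\min}$ satisfies $t\ge t_e-C\kappa_s\mu/A'$.

Let $Z_H$ consist of the first $n$ columns of $Z$, and put $G_H=KZ_HZ_H^T$. Doubling the first $n$ eigenvalues of $\Sigma$ produces the Gram matrix $G+G_H$. It lowers the value $t(\kappa_e)$ by
$$\frac{nK\kappa_e^2}{(2K+\kappa_e)(K+\kappa_e)}\ge c\kappa_s\mu .$$
For $A'\ge2$, the doubled model also has $\kappa_{A'}\asymp\kappa_s$ and $m(\kappa_{A'})\le C\mu/A'$, by the same calculation. Its endpoint $t(\kappa_{A'})$ is therefore at most $t_e-c\kappa_s\mu+C\kappa_s\mu/A'$. For $A'$ large, Lemma 5.2 applied to that model gives, with probability at least $0.99$,
$$G+G_H+t\succeq c\kappa_s\mu\qquad\text{for all }t>-s_{\min}. \tag{6}$$

Fix $t\in(-s_{\min},t_{A'}]$ and put $d=a(t)-a(t_1)$. The norm $\|a(t)\|$ decreases in $t$, and $\|a\|^2=\tau_1^2\operatorname{gcv}/n$. Lemma 5.3 therefore gives
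$$\|a(t)\|^2\ge\frac{cA'}{\kappa_s^2\mu},\qquad\|a(t_1)\|^2\le\frac C{\kappa_s^2\mu}.$$
Also $(G+t)d=(t_1-t)a(t_1)$, with $0\le t_1-t\le C\kappa_s\mu$. Hence $d^T(G+t)d\le C\kappa_s\mu\|d\|^2/\sqrt{A'}$. For $A'$ large, (6) implies $d^TG_Hd\ge c\kappa_s\mu\|d\|^2$, and so
$$\|h(t)-h(t_1)\|^2\ge K\,d^TG_Hd\ge cA'K/\kappa_s\ge10\rho_* .$$
Since $\|h(t_1)\|^2\le2\rho_*$, we get $\operatorname{err}(t)\ge\rho_*$. This proves (5).

**Step 3: Posterior uncertainty.** Given $(X,y)$, the vector $\theta_H$ is Gaussian with covariance $\Pi=(nI/b+Z_H^TZ_H)^{-1}$. For fixed data, $\operatorname{err}(t)-\operatorname{err}(t')$ is affine in $\theta_H$. Its posterior law is thus Gaussian, with standard deviation
$$\operatorname{sd}(t,t')=2K\big\|\Pi^{1/2}Z_H^T\big(a(t)-a(t')\big)\big\| .$$
This is a pseudometric on penalties. We claim that, with probability at least $0.95$,
$$\operatorname{sd}(t_1,t_2)\ge c\rho_*/\sqrt\mu. \tag{7}$$

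Write $\operatorname{sd}(t_1,t_2)=2\|My\|$, where
$$M=K\Pi^{1/2}Z_H^T\Delta,\qquad \Delta=(t_2-t_1)R(t_1)R(t_2).$$
By (4) and Lemma 5.2, with probability at least $0.99$ the matrix $\Delta\succeq(t_2-t_1)R(t_2)^2$ has $4N$ eigenvalues above $c/(\kappa_s\mu)$. Here $N\asymp\mu$ is a deterministic integer.

Delete $N$ columns of $Z_H$ to obtain $Z'$. The inverse Wishart mean is $\mathbb E\operatorname{tr}(Z'^TZ')^{-1}=(n-N)/(N-1)\le2n/N$. With probability at least $0.99$ this trace is at most $200n/N$. In that case $Z_HZ_H^T\succeq Z'Z'^T$ has at most $2N$ eigenvalues below $N^2/(200n)$.

Since $n/b=\mu^2/(un)\le CN^2/n$, it follows that $Z_H\Pi Z_H^T\succeq cP$ for an orthogonal projection $P$ of corank at most $2N$. Therefore
$$\|M\|_F^2\ge cK^2\operatorname{tr}(P\Delta^2)\ge\frac{cK^2N}{\kappa_s^2\mu^2}\ge\frac{c\rho_*^2}\mu .$$

Given $(X,\theta)$, the vector $y$ is Gaussian with identity covariance. For any mean and any $s>0$,
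$$\mathbb E\exp\Big(-\frac{\|My\|^2}{2s\|M\|_F^2}\Big)\le(1+1/s)^{-1/2}.$$
So $\mathbb P(\|My\|^2\le s\|M\|_F^2)\le\sqrt{es}$. A small constant $s$ gives (7).

**Step 4: Conclusion.** Given a rule $\widehat t$, let $t^\sharp$ be whichever of $t_1,t_2$ is farther from $\widehat t$ in the pseudometric. Put $\Gamma=\operatorname{err}(\widehat t)-\operatorname{err}(t^\sharp)$. Conditionally on the data and the rule's randomness, $\Gamma$ is Gaussian.

By (7) and the triangle inequality, its conditional standard deviation is at least $c\rho_*/\sqrt\mu$ with probability at least $0.95$. By (5), $\mathbb P(\Gamma<-C\rho_*/\sqrt\mu)\le0.05$. A Gaussian mean is a median, so the conditional mean falls below $-C\rho_*/\sqrt\mu$ with probability at most $0.1$. It follows that
$$\mathbb P(\Gamma\ge\rho_*/\sqrt\mu)\ge0.85\,\mathbb P\big(N(0,1)\ge(C+1)/c\big)=:c_1 .$$

Increasing $\mu_0$ does not change $c_1$. By Lemma 5.3, we can increase it until $\max_i\operatorname{err}(t_i)\le2\rho_*$ and $\|\theta_H\|^2\le2b$ hold outside an event of probability $c_1/2$. Averaging over the prior then yields a fixed $\theta$ with $\|\theta_H\|^2\le2b$ for which
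$$\mathbb P\big(\operatorname{Reg}(\widehat t)\ge1/(2\sqrt\mu)\big)\ge c_1/2 .$$
Finally, multiply $\Sigma$ by $2b+10^4$ and keep $\theta$ fixed. This gives $\|\beta_0\|\le1$. ∎

### 5.3 Proof of Theorem 4.2

The uniform bounds and the regret bound over $\Lambda$ follow from Lemma 5.3 with $\xi/10$ in place of $\xi$.

For the data-driven interval, apply the lemma with $A+2$ in place of $A$. We may assume $\delta$ is small, since otherwise the claim is vacuous. By (2),
$$\tau_1\tau_3/\tau_2^2=1+w/m+O(\delta).$$
This is below $A+2$ on $\Lambda_-$ and above $A+2$ at $\kappa_{A+2}$. Hence $t(\kappa_{A+2})\le\widehat t_0\le t(\kappa_A)$. The search interval contains $\Lambda_-$, and the uniform approximation holds on all of it. ∎

### 5.4 Proof of Lemma 5.2

**A Planted Measure.** By (1), there is a constant $\eta>0$ such that $m(\kappa')\in[m/2,2m]$ whenever $|\log(\kappa'/\kappa)|\le4\eta$. Let
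$$\mathcal T=\{t(\kappa'):|\log(\kappa'/\kappa)|\le\eta\},\qquad\bar\alpha=e^{4\eta}/\kappa .$$
The set $\mathcal T$ contains an interval of radius $c\ell$ around $t_0$.

Let $G^\circ=Z^\circ DZ^{\circ T}$ be the Gram matrix of $n+1$ observations. For $t\in\mathcal T$, define
$$\Psi(t)=\int_{\{g\in\mathbb R^{n+1}:\ \|g\|^2\le\bar\alpha\}}e^{-g^T(G^\circ+t)g/2}\,dg .$$
Let $\mathbb P_t$ be the law of $(g,Z^\circ)$ whose density, relative to Lebesgue measure on this ball times Gaussian measure, is the integrand divided by $\mathbb E\Psi(t)$.

The integrand depends on $Z^\circ$ only through $g^TZ^\circ$. Under $\mathbb P_t$, the compression of $G^\circ$ to $g^\perp$ therefore has exactly the law of $G$. We identify it with $G$.

Integrating out $Z^\circ$ shows that $\alpha=\|g\|^2$ has density proportional to $\alpha^{-1/2}e^{\phi_t(\alpha)/2}$ on $(0,\bar\alpha]$, where
$$\phi_t(\alpha)=n\log\alpha-t\alpha-\sum_j\log(1+r_j\alpha).$$
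Here $\phi_t'(\alpha)=t(1/\alpha)-t$ and $\phi_t''(\alpha)=-m(1/\alpha)/\alpha^2$. Thus $\phi_t$ is concave, with curvature of order $m\kappa^2$ on $[e^{-4\eta}/\kappa,\bar\alpha]$. Its maximum $\Phi(t)$ is attained at $1/\kappa(t)$, and $\Phi'(t)=-1/\kappa(t)$.

It follows that the integral of $\alpha^{-1/2}e^{\phi_t/2}$ lies between $c(\kappa m)^{-1/2}e^{\Phi(t)/2}$ and $C\kappa^{-1/2}e^{\Phi(t)/2}$. Consequently, for $t,t'\in\mathcal T$,
$$\mathbb E_t\frac{\Psi(t')}{\Psi(t)}=\frac{\mathbb E\Psi(t')}{\mathbb E\Psi(t)}\le C\sqrt m\,e^{(\Phi(t')-\Phi(t))/2},\qquad \mathbb P_t(\alpha\ge e^{-2\eta}\bar\alpha)\le Ce^{-cm}. \tag{8}$$

**The Least Eigenvalue.** Let $\pi=\mathbb P_t(\alpha\ge e^{-2\eta}\bar\alpha\mid Z^\circ)$. By Markov's inequality, $\pi\le e^{-cm}$ outside an event of probability $Ce^{-cm}$. We work where this holds.

Let $\nu$ be the least eigenvalue of $G^\circ+t$, and let $g_1$ be the coordinate of $g$ along a corresponding eigenvector. Given the other coordinates, $|g_1|$ has density proportional to $e^{-\nu g_1^2/2}$ on an interval $[0,g_{\max}]$, with $g_{\max}^2\le\bar\alpha$. The event $|g_1|\ge e^{-\eta}g_{\max}$ forces $\alpha\ge e^{-2\eta}\bar\alpha$. Hence
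$$\pi\ge(1-e^{-\eta})e^{-\max(\nu,0)\bar\alpha/2},$$
which gives $\nu\ge c\ell$.

Given $Z^\circ$, the vector $g$ is therefore distributed as $g'\sim N(0,(G^\circ+t)^{-1})$ conditioned on the ball. The norm $\|g'\|$ is a $C\ell^{-1/2}$-Lipschitz function of a standard Gaussian vector. By Gaussian isoperimetry, the standard normal quantile of $\mathbb P(\|g'\|\le s)$ increases in $s$ at rate at least $c\sqrt\ell$.

If the median of $\|g'\|^2$ exceeded $e^{-\eta}\bar\alpha$, we would thus have
$$1-\pi\le\frac{\mathbb P(\|g'\|^2\le e^{-2\eta}\bar\alpha)}{\mathbb P(\|g'\|^2\le e^{-\eta}\bar\alpha)}\le e^{-cm},$$
which is a contradiction. Concentration about the median now gives $\operatorname{tr}(G^\circ+t)^{-1}\le(1-c)\bar\alpha$. By interlacing,
$$G+t\succeq c\ell,\qquad\tau_1(t)\le\bar\alpha. \tag{9}$$

**The Log Determinant.** Take $\eta_0$ small, and let $t,t'$ be within $\eta_0\ell$ of $t_0$. On the preceding event, $\operatorname{tr}(G^\circ+t')^{-1}\le(1-c/2)\bar\alpha$. By Markov's inequality, the Gaussian law with this covariance gives the ball mass at least $c/2$. Hence
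$$\frac{\Psi(t')}{\Psi(t)}\ge c\left(\frac{\det(G^\circ+t)}{\det(G^\circ+t')}\right)^{1/2}.$$
The function $s\mapsto\log\frac{s+t}{s+t'}$ is monotone and bounded by a constant above the least eigenvalue of $G^\circ$. By interlacing, replacing $G^\circ$ by $G$ costs only a constant factor.

Put $L(t)=\log\det(G+t)+\Phi(t)$. From (8) and Markov's inequality,
$$L(t)-L(t')\le m^{1/4}+C$$
outside an event of probability $Ce^{-cm^{1/4}}$. This statement and (9) involve only $G$, so both hold under its original law.

Apply them to all ordered pairs in an equally spaced grid of $\lceil m\rceil$ points. Since $|L'|\le C/\kappa$, the function
$$f(s)=\frac{L(t_0+\eta_0\ell s)-L(t_0)}m$$
satisfies $\|f\|_\infty\le Cm^{-3/4}$ on $[-1,1]$.

By (9), $\tau_k\le C_km/\ell^k$. Also $\kappa^k|t^{(k)}(\kappa)|\le k!\,\kappa w$ for $k\ge2$, so differentiating the inverse function gives $|\Phi^{(k)}|\le C_km/\ell^k$. Thus $\|f^{(9)}\|_\infty\le C$. The Landau–Kolmogorov inequality
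$$\|f^{(k)}\|_\infty\le C\big(\|f\|_\infty^{1-k/9}\|f^{(9)}\|_\infty^{k/9}+\|f\|_\infty\big)$$
gives $\|f^{(k)}\|_\infty\le Cm^{-1/2}$ for $k\le3$. Computing $L'$, $L''$ and $L'''$ with (1) yields (2).

Finally, the eigenvalues of $R(t_0)$ below $1/(4\ell)$ contribute at most $\tau_1/(4\ell)\le\tau_2/2$ to $\tau_2$. Each remaining eigenvalue contributes at most $C/\ell^2$, so there are at least $cm$ of them. ∎

### 5.5 Proof of Lemma 5.3

We first work at complex $t$, where deleting a column cannot create a pole. Transposes are taken without conjugation, and $|R|=(R^*R)^{1/2}$. Define
$$v_j=\frac{\theta_j}{1+r_j\tau_1},\qquad V=\tau_2\sum_j\frac{r_j^2}{(1+r_j\tau_1)^2},$$
$$f_1=a^Ta-\tau_2v^Tv,\qquad f_2=h^Th-(1+V)v^Tv .$$

**Lemma 5.4** (Quadratic forms)**.** *Let $\kappa$ satisfy $\sum_jq_j^2\le n$, let $m\in[C,n]$ be any number, and put $\ell=\kappa m$. Suppose $|\operatorname{Im}t|=\zeta\ell$ with $0<\zeta\le1$. Let $\Omega$ be a $G$-measurable event on which $\operatorname{tr}|R|\le C_1/\kappa$ and $|R|$ has at least $c_1m$ eigenvalues above $c_1/\ell$. Then, with constants depending on $c_1$ and $C_1$,*
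$$\|1_\Omega f_1\|_{L^2}\le C\zeta^{-C}\frac{B(\kappa)}{\kappa^2m^{3/2}},\qquad\|1_\Omega f_2\|_{L^2}\le C\zeta^{-C}\frac{nB(\kappa)}{m^{3/2}}.$$

*Proof.* For a set $J$ of at most four indices, let $R_J$ be the resolvent with those columns deleted. Let $Z_J$ contain the deleted columns, and let $D_J$ be the corresponding block of $D$.

Let $\Omega_J$ be the event that $\operatorname{tr}|R_J|\le(C_1+|J|)/(\zeta\kappa)$ and that $|R_J|$ has at least $c_1m-|J|$ eigenvalues above $c_1/\ell$. It is independent of $Z_J$. By interlacing, $\Omega\subset\Omega_J\subset\Omega_{J'}$ for $J\subset J'$, and deleting a column changes $\tau_k$ by at most $C(\zeta\ell)^{-k}$.

Write $U\prec s$ if $U$, restricted to $\Omega_\emptyset$, has $L^k$ norm at most $C\zeta^{-C}s$. Only finitely many orders $k$ are needed, and products are bounded by Hölder's inequality.

On $\Omega_\emptyset$ we have $|\operatorname{Im}\tau_1|\ge c\zeta/\kappa$ and $|\tau_1|\le C/(\zeta\kappa)$. Hence, for $r\ge0$,
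$$|1+r\tau_1|\ge\max\{r|\operatorname{Im}\tau_1|,\ |\operatorname{Im}\tau_1|/|\tau_1|\}\ge c\zeta^2(1+r/\kappa). \tag{10}$$

*Entries of the first form.* Let $|J|=2$ and $T=Z_J^TR_JZ_J$. On $\Omega_J$,
$$\|R_J\|_F\le\frac{C}{\zeta\kappa\sqrt m},\qquad\|R_J^2\|_F\le\frac C{\zeta^2\kappa^2m^{3/2}}.$$
For a fixed matrix $Q$, the $L^k$ norms of $Z_J^TQZ_J-(\operatorname{tr}Q)I$ are at most $C_k\|Q\|_F$. In particular, $\|T-\tau_1I\|\prec1/(\kappa\sqrt m)$.

Up to sign, $\operatorname{Im}T=\zeta\ell Z_J^T|R_J|^2Z_J$. This dominates $c\zeta/\ell$ times a $2\times2$ Wishart matrix with at least $cm$ degrees of freedom. The diagonal entries of an inverse Wishart matrix are inverse chi-squared, so $\|(\operatorname{Im}T)^{-1}\|\prec\kappa$.

The Woodbury identity gives
$$RZ_J=R_JZ_J(I+D_JT)^{-1},\qquad(I+D_JT)^{-1}=(I+W)(I+\tau_1D_J)^{-1}, \tag{11}$$
where $W=-(D_J^{-1}+T)^{-1}(T-\tau_1I)$. A zero entry of $D_J$ is handled by continuity. Since $\operatorname{Im}T$ is definite, $\|(D_J^{-1}+T)^{-1}\|\le\|(\operatorname{Im}T)^{-1}\|$. Thus $\|W\|\prec m^{-1/2}$.

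Define
$$E^{(1)}=(I+\tau_1D)Z^TR^2Z(I+\tau_1D)-\tau_2I .$$
Its $J$ block is $(I+W)^TZ_J^TR_J^2Z_J(I+W)-\tau_2I$. Since $\tau_2\prec1/(\kappa^2m)$, every entry satisfies
$$E^{(1)}_{jk}\prec\kappa^{-2}m^{-3/2}. \tag{12}$$

*Entries of the second form.* Let $S=RZD^2Z^TR$. By (10) and (12), $\operatorname{tr}S-V\prec nm^{-3/2}$.

Repeat the derivation of (12) with a conjugate transpose on the left. It shows that $DZ^T|R|^2ZD$ has off-diagonal entries $\prec q_jq_km^{-3/2}$ and diagonal entries $\prec q_j^2/m$. This matrix has the same Frobenius norm as $S$. Therefore $\|S\|_F\prec nm^{-3/2}$.

Both estimates hold on $\Omega_J$ for the analogues $S_J$ and $V_J$ with two columns deleted, by the same proof. Interlacing and (10) give $V_J-V\prec n/m^2$ and $V\prec n/m$.

Put $H=I-DZ^TRZ$, so that $h=H\theta$, and define
$$E^{(2)}=(I+\tau_1D)H^TH(I+\tau_1D)-(1+V)I .$$
By (11), its $J$ block equals $(I+W)^T(I+Z_J^TS_JZ_J)(I+W)-(1+V)I$. Since $S_J$ is independent of $Z_J$,
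$$E^{(2)}_{jk}\prec nm^{-3/2}. \tag{13}$$

*Summation.* We have $f_i=v^TE^{(i)}v$. Changing the sign of $z_j$ preserves $G$, $\Omega$ and $v$, and changes the sign of $E^{(i)}_{jk}$ for $k\ne j$. The terms $1_\Omega v_jv_kE^{(i)}_{jk}$ with $j<k$ are therefore orthogonal in $L^2$.

By (10), $|v_j|\le C\zeta^{-2}(1-q_j)|\theta_j|$, and $\sum_{j\le p+1}(1-q_j)^2\theta_j^2=B$. Use (12) and (13), with orthogonality off the diagonal and the triangle inequality on it. ∎

We now prove Lemma 5.3. We may assume that $\delta/\xi$ is smaller than a suitable constant. By Lemma 5.1, $m$ is then large throughout $\Lambda$.

**A Bounded Window.** Fix $t_0=t(\kappa)\in\Lambda$, and let $\Omega$ be the event of Lemma 5.2. Put $t=t_0+\eta_0\ell\omega$ with $|\omega|\le1$. On $\Omega$ we have $\operatorname{Re}\tau_1>0$, so $f_1$ and $f_2$ are analytic on this disc. Lemma 5.4 applies at the nonreal boundary points, with $\zeta=\eta_0|\operatorname{Im}\omega|$.

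On the unit circle, $|1-\omega^2|=2|\operatorname{Im}\omega|$. Cauchy's formula for $(1-\omega^2)^kf_i$ gives
$$\sup_{|\omega|\le1/2}|f_i|\le C_k\oint_{|\omega|=1}|f_i|\,|\operatorname{Im}\omega|^k\,|d\omega| .$$
Choose $k$ to cancel the power of $\zeta$. By Minkowski's inequality, the bounds of Lemma 5.4 then hold for these suprema, with no factor of $\zeta$.

For real $t$ in the window, (2) gives
$$v^Tv\approx B,\qquad1+V\approx n/m,\qquad n\tau_2/\tau_1^2\approx n/m,$$
with relative errors $Cm^{-1/2}$. Hence the suprema of $|\operatorname{err}/\rho-1|$ and $|\operatorname{gcv}/\rho-1|$ over the window have $L^2(\Omega)$ norm at most $Cm^{-1/2}$.

**The Unbounded Window.** Let $\bar t=C_2nK$ with $C_2$ large. Then $\|G\|\le\bar t/4$ outside an event of probability $e^{-n}$. With $t=\bar t/\omega$, the functions $t^2f_1$ and $f_2$ are analytic for $|\omega|\le1$, because $|r_j\tau_1|\le1/2$ there.

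Repeat the preceding argument, applying Lemma 5.4 with $(\kappa,m)=(\bar t/n,n)$. It gives the same conclusion on $[2\bar t,\infty]$, provided that (2) holds there. Up to $\sqrt n\,\bar t$, this follows from $O(\log n)$ applications of Lemma 5.2 with $m\asymp n$. Beyond that point, both sides of the $k$th relation in (2) equal $nt^{-k}(1+O(n^{-1/2}))$.

**LOOCV Versus GCV.** Rotate the observations by an independent Haar orthogonal matrix with rows $o_i$. This preserves the law of the data, the spectrum of $G$, and GCV. After the rotation,
$$\frac{\operatorname{loo}}{\operatorname{gcv}}-1=\sum_i\frac{(o_i^Ta)^2}{\|a\|^2}\left[\Big(\frac{\tau_1}{n\,o_i^TRo_i}\Big)^2-1\right]. \tag{14}$$
Condition on data in $\Omega$. On a bounded window, $\|a(t)\|\asymp\|a(t_0)\|$, and in each fixed $L^k$ norm,
$$\sup_t|o_i^Ta|\lesssim\frac{\|a(t_0)\|}{\sqrt n},\qquad\sup_t\Big|\frac{n\,o_i^TRo_i}{\tau_1}-1\Big|\lesssim m^{-1/2},\qquad\sup_t\frac{\tau_1}{n\,o_i^TRo_i}\lesssim1 .$$

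At a single $t$, the first two are the usual moment bounds for linear and quadratic forms on the sphere. The suprema follow by integrating the derivatives of $o_i^Ta$ and $o_i^TRo_i-\tau_1/n$, using $\|R\|\le C/\ell$. For the third, $R(t)$ dominates $c/\ell$ times a fixed projection of rank at least $cm$, so negative moments of a beta variable suffice.

By Hölder's inequality, the supremum of (14) has $L^2(\Omega)$ norm at most $Cm^{-1/2}$. On the unbounded window, apply the same argument to $tR$ and $ta$ as functions of $\bar t/t$.

**Combining the Windows.** The set $\Lambda\cap(-\infty,2\bar t]$ is covered by bounded windows whose centers form a geometric sequence $\kappa_i\le CK$. By Chebyshev's inequality and Lemma 5.1, the total failure probability is at most
$$C\sum_i\Big(\frac1{\xi^2m(\kappa_i)}+e^{-cm(\kappa_i)^{1/4}}\Big)+\frac C{\xi^2n}\le\frac{C\delta^2}{\xi^2}.\qquad∎$$

## 6 DISCUSSION

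For overparametrized Gaussian models, the bounded-spectrum assumption of Patil et al. (2021) can be relaxed to a condition number of $o(n^{3/2})$, with convergence in ratio and in probability. The limit is $o(n^2)$ for nonnegative penalties. Beyond these limits, the data can carry too little information for any rule to match the oracle.

The hard covariances have about $n$ large eigenvalues, a fraction $n/p$ of the spectrum. Their signal-to-noise ratio and oracle error both grow with $K$, so the theorem does not assert these thresholds under a bounded signal-to-noise ratio.

The lower bound extends automatically to any class that contains the Gaussian models. The upper bound is proved only for Gaussian data, and its oracle stays a fixed relative margin from the spectral edge. We leave open whether these two restrictions can be removed.
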